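# Short Proofs of CVaR-Regret Bounds for Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan and Weng (2023) bounded the conditional value-at-risk (CVaR) of the regret of UCB, MOSS, and Exp3-IX with two of its variants. We give simpler proofs of all these bounds, with the same parameters and with equal or smaller constants. We write the CVaR-regret as an expectation under a measure of bounded density. The UCB theorem then follows from one elementary integral, used once with the exploration bonus and once with its negative. The same integral controls overestimation in MOSS. Each non-stochastic bound follows from a single exponential moment.

**Keywords:** multi-armed bandit; conditional value-at-risk; change of measure

## 1. Introduction

An algorithm for the multi-armed bandit (MAB) problem can have small expected regret and still perform badly on an occasional run. To measure this risk, Tan and Weng (2023) introduced the CVaR-regret, the average regret over the worst $\alpha$-fraction of runs. Their first theorem shows that UCB has logarithmic CVaR-regret, with a leading coefficient that does not depend on $\alpha$. That theorem is our main subject. We also prove their other four.

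Their UCB proof derives two tail bounds, one for the underestimation of the best arm and one for the number of pulls of every other arm. It inverts each into a quantile bound and integrates, using an auxiliary parameter and a double integral in polar coordinates for the pull counts. We replace both calculations by the inequality

$$\sum_{s\ge1}\Big(\frac{y}{\sqrt s}-\varepsilon\Big)^+\le\frac{(y^+)^2}{\varepsilon}.$$

The resulting proof estimates no pull counts and inverts no tail bounds. Its only information about the rewards is the Chernoff bound at each fixed sample size.

Several ingredients are borrowed. The split into underestimation and overestimation is that of Tan and Weng; see also Lattimore and Szepesvári (2020, Chapters 8 and 9), who prove a counting analogue of our Lemma 1 for expectations. Discarding the part of a bonus below a fraction of the gap is in the spirit of the clipping technique of Simchowitz and Jamieson (2019). For MOSS, we adapt the expected-regret decomposition of Garivier et al. (2022), and we use a continuous form of the peeling argument of Audibert and Bubeck (2009). The exponential inequality for implicit exploration is due to Neu (2015). Our saving in that setting is more modest: Neu, and Tan and Weng, control two random sums separately, whereas we merge them first.

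Two recent works treat related questions. Lee and Oh (2026) bound all quantiles of the regret for a family of optimistic algorithms, assuming bounded means. Bongole et al. (2026) derive a CVaR bound for episodic reinforcement learning from a high-probability bound and the boundedness of the regret. The stochastic theorems considered here place no bound on the means or the gaps.

Section 2 fixes the notation and states the bounds to be proved. Section 3 contains the proofs, and Section 4 concludes.

## 2. Background and Problem Formulation

There are $K\ge2$ arms and $T\ge K$ rounds, and $a_t\in[K]$ is the arm played in round $t$. We write $x^+=\max\{x,0\}$ and $\log^+x=(\log x)^+$. Throughout,

$$\alpha\in(0,1],\qquad L=\log\frac1\alpha .$$

### 2.1. Stochastic MAB

Arm $k$ has an i.i.d. sequence of rewards with mean $\mu_k$, and its $s$-th pull reveals the $s$-th term. Every centered reward $Y$ is 1-subgaussian, meaning that $\mathbb E e^{\lambda Y}\le e^{\lambda^2/2}$ for all real $\lambda$. Let $*$ be an optimal arm and $\Delta_k=\mu_*-\mu_k$. The pseudo-regret is $\overline R_T=\sum_{t=1}^T\Delta_{a_t}$.

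Let $\hat\mu_{k,s}$ be the average of the first $s$ rewards of arm $k$, and put $Z_{k,s}=\sqrt s\,(\hat\mu_{k,s}-\mu_k)$. By the Chernoff bound, each of the variables $Z=\pm Z_{k,s}$ satisfies

$$\mathbb P\{Z>z\}\le e^{-z^2/2}\qquad(z\ge0).\tag{1}$$

### 2.2. Non-stochastic MAB

The losses $\ell_{t,k}\in[0,1]$ are fixed before the game. Given the history $\mathcal F_{t-1}$, the player draws $a_t$ from a distribution $\boldsymbol p_t$ and forms the implicit exploration estimate (Kocák et al., 2014)

$$\widetilde\ell_{t,k}=\frac{\ell_{t,k}\,\mathbb I\{a_t=k\}}{p_{t,k}+\gamma_t}.$$

An expert $n$ is a fixed sequence of distributions $\boldsymbol\xi_t(n)$ over the arms. The regret against a class of experts is

$$R_T=\sum_{t=1}^T\ell_{t,a_t}-\min_n\sum_{t=1}^T\boldsymbol\xi_t(n)^\top\boldsymbol\ell_t .$$

We consider three classes: the $K$ constant arms, an arbitrary set of $N$ experts, and all sequences of arms with at most $S$ switches.

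### 2.3. Risk Measures

For a bounded random variable $X$, define

$$\mathrm{CVaR}_{1-\alpha}(X)=\inf_{x\in\mathbb R}\Big\{x+\frac1\alpha\mathbb E(X-x)^+\Big\}.$$

We need only one direction of the standard dual representation (Föllmer and Schied, 2016): there is a probability measure $\mathbb Q$ such that

$$\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb P}\le\frac1\alpha\qquad\text{and}\qquad\mathrm{CVaR}_{1-\alpha}(X)\le\mathbb E_{\mathbb Q}X.\tag{2}$$

To see this, choose $x$ with $\mathbb P\{X>x\}\le\alpha\le\mathbb P\{X\ge x\}$. Let the density be $1/\alpha$ on $\{X>x\}$ and zero on $\{X<x\}$, and let it be the constant on $\{X=x\}$ that makes the total mass one. Then $\mathbb E_{\mathbb Q}X=x+\alpha^{-1}\mathbb E(X-x)^+$.

In every proof below, $\mathbb Q$ is this measure for the regret in question. Expectations without a subscript are taken under $\mathbb P$.

### 2.4. Problem Statement

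Theorem 1 of Tan and Weng (2023) states that UCB with $\rho\ge4$ satisfies

$$\mathrm{CVaR}_{1-\alpha}(\overline R_T)\le4\Big(\rho\log T+\sqrt{2\pi\rho(2L^2+2L+1)\log T}+2(1+L)\Big)\sum_{k:\Delta_k>0}\frac1{\Delta_k}+\sqrt{\frac{32}\alpha}+\sum_k\Delta_k.\tag{3}$$

Their Theorem 2 states that MOSS with $\rho=3$ satisfies

$$\mathrm{CVaR}_{1-\alpha}(\overline R_T)\le\Big(\frac{15}{\sqrt\alpha}+\sqrt{10(2L^2+2L+1)}+2L+10\Big)\sqrt{KT}+\sum_k\Delta_k.\tag{4}$$

Our Theorems 1 and 2 imply these bounds. Our Theorem 3 comprises their Theorems 3 and 4, and our Theorem 4 is their Theorem 5.

## 3. Main Results

### 3.1. Stochastic Bandits

UCB (Auer et al., 2002) and MOSS (Audibert and Bubeck, 2009) are two instances of Algorithm 1.

> **Algorithm 1: UCB and MOSS**
>
> **Input:** $b_s=\sqrt{\rho\log T}$ for UCB, or $b_s=\sqrt{\rho\log^+(T/(Ks))}$ for MOSS.
>
> In rounds $t\le K$, play arm $t$.
>
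> In each later round, play an arm $k$ maximizing $\hat\mu_{k,s}+b_s/\sqrt s$, where $s$ is the number of earlier pulls of $k$.

The index of arm $k$ after $s$ pulls equals $\mu_k+(Z_{k,s}+b_s)/\sqrt s$. The index of the optimal arm never falls below $\mu_*-D$, where

$$D=\max_{s\le T}\Big(\frac{-Z_{*,s}-b_s}{\sqrt s}\Big)^+.$$

Thus, if arm $k$ is selected after $s\ge1$ earlier pulls, then for every $\varepsilon>0$,

$$\Delta_k\le D+\varepsilon+\Big(\frac{Z_{k,s}+b_s}{\sqrt s}-\varepsilon\Big)^+.\tag{5}$$

Each pair $(k,s)$ occurs in at most one round, so we need to sum the last term over $s$.

For this purpose, let $V$ have the Rayleigh density $ve^{-v^2/2}$ on $(0,\infty)$, and put $W=\sqrt{V^2+2L}$. Then, for $z\ge0$,

$$\mathbb P\{W>z\}=\min\Big\{1,\frac{e^{-z^2/2}}\alpha\Big\},\qquad\mathbb EW^2=2(1+L),\qquad\mathbb EW\le\sqrt{\frac\pi2}\,(1+L).\tag{6}$$

The last bound uses $W\le V+L/V$ and $\mathbb EV=\mathbb EV^{-1}=\sqrt{\pi/2}$.

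**Lemma 1** *Let $Z_1,Z_2,\dots$ each satisfy (1), with any joint distribution. For every $b\in\mathbb R$ and $\varepsilon>0$,*

$$\mathbb E_{\mathbb Q}\sum_{s\ge1}\Big(\frac{Z_s+b}{\sqrt s}-\varepsilon\Big)^+\le\frac{\psi(b)}\varepsilon,\qquad\text{where }\ \psi(b)=\mathbb E\big[((W+b)^+)^2\big].$$

**Proof** By (1), (2) and (6), $\mathbb Q\{Z_s>z\}\le\mathbb P\{W>z\}$ for all $z$. Replacing $Z_s$ by $W$ can therefore only increase the expectation of each summand. With $y=(W+b)^+$, the resulting sum is at most

$$\int_0^{y^2/\varepsilon^2}\Big(\frac y{\sqrt s}-\varepsilon\Big)\mathrm ds=\frac{y^2}\varepsilon.\qquad\blacksquare$$

Because $b$ may have either sign, the lemma covers both sources of regret for UCB.

**Theorem 1** *For 1-subgaussian rewards and any $\alpha\in(0,1]$, UCB with $\rho\ge4$ satisfies*

$$\mathrm{CVaR}_{1-\alpha}(\overline R_T)\le4\Big(\rho\log T+(1+L)\sqrt{2\pi\rho\log T}+2(1+L)\Big)\sum_{k:\Delta_k>0}\frac1{\Delta_k}+\sqrt{\frac{32}\alpha}+\sum_k\Delta_k.$$

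*In particular (3) holds, since $(1+L)^2\le2L^2+2L+1$.*

**Proof** Put $b=\sqrt{\rho\log T}$.

**Step I: underestimation.** By (6) and $(b+y)^2\ge b^2+y^2$,

$$\psi(-b)=\int_0^\infty2y\,\mathbb P\{W>b+y\}\,\mathrm dy\le\frac{2e^{-b^2/2}}\alpha\le\frac2{\alpha T^2}.$$

Take $\varepsilon=\sqrt{2/\alpha}\,/T$. Since $D\le\varepsilon+\sum_s\big((-Z_{*,s}-b)/\sqrt s-\varepsilon\big)^+$, Lemma 1 gives

$$\mathbb E_{\mathbb Q}D\le\varepsilon+\frac{\psi(-b)}\varepsilon\le\frac1T\sqrt{\frac8\alpha}.$$

**Step II: overestimation and the total.** For a suboptimal arm, (5) with $\varepsilon=\Delta_k/2$ reads

$$\Delta_k\le2D+2\Big(\frac{Z_{k,s}+b}{\sqrt s}-\frac{\Delta_k}2\Big)^+.$$

The first $K$ rounds cost $\sum_k\Delta_k$. Summing over the other rounds and applying Lemma 1 gives

$$\mathbb E_{\mathbb Q}\overline R_T\le\sum_k\Delta_k+2T\,\mathbb E_{\mathbb Q}D+\sum_{k:\Delta_k>0}\frac{4\psi(b)}{\Delta_k}.$$

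The middle term is at most $\sqrt{32/\alpha}$ by Step I. By (6),

$$\psi(b)=\mathbb E(W+b)^2\le b^2+\sqrt{2\pi}\,(1+L)\,b+2(1+L).\qquad\blacksquare$$

The MOSS bonus vanishes after $T/K$ pulls, so underestimation calls for a maximal inequality. We use Ville's inequality (Ville, 1939): a nonnegative supermartingale starting at $1$ reaches a level $c>0$ with probability at most $1/c$.

**Theorem 2** *For 1-subgaussian rewards and any $\alpha\in(0,1]$, MOSS with $\rho=3$ satisfies*

$$\mathrm{CVaR}_{1-\alpha}(\overline R_T)\le\Big(\sqrt{\frac{32}\alpha}+\sqrt{8(1+L)}+\sqrt{6\pi}\Big)\sqrt{KT}+\sum_k\Delta_k.$$

*In particular (4) holds, since $\sqrt{32}<6$, $\sqrt{8(1+L)}\le2L+3$ and $\sqrt{6\pi}<5$.*

**Proof** Put $\tau=T/K$ and $X_s=\mu_*-\hat\mu_{*,s}$.

**Step I: underestimation.** Fix $x>0$. For real $m>0$, let

$$y_m=\sqrt{x^2+\frac2m\log^+\frac{2\tau}{3m}},\qquad E_m=\{X_s\ge y_m\text{ for some integer }s\ge m\}.$$

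Ville's inequality, applied to the supermartingale $\exp\big(s(y_mX_s-y_m^2/2)\big)$, gives

$$\mathbb P(E_m)\le e^{-my_m^2/2}\le\frac{3m}{2\tau}e^{-mx^2/2}.$$

If $D>x$, then $X_s>x+\sqrt{(3/s)\log^+(\tau/s)}$ for some $s$. In that case $E_m$ occurs for every $m\in[2s/3,s]$, because $2/m\le3/s$ and $2\tau/(3m)\le\tau/s$. This interval has mass $\log(3/2)>3/8$ under the measure $\mathrm dm/m$. By Tonelli's theorem,

$$\mathbb P\{D>x\}\le\frac83\int_0^\infty\mathbb P(E_m)\,\frac{\mathrm dm}m\le\frac8{\tau x^2}.$$

Hence

$$\mathbb E_{\mathbb Q}D\le\int_0^\infty\min\Big\{1,\frac8{\alpha\tau x^2}\Big\}\,\mathrm dx=\sqrt{\frac{32}{\alpha\tau}}.$$

**Step II: overestimation and the total.** The last term of (5) is at most $b_s/\sqrt s+(Z_{k,s}/\sqrt s-\varepsilon)^+$. By monotonicity and the substitution $s=\tau e^{-u^2}$,

$$\sum_{s\ge1}\frac{b_s}{\sqrt s}\le\int_0^\tau\sqrt{\frac3s\log\frac\tau s}\,\mathrm ds=2\sqrt{3\tau}\int_0^\infty u^2e^{-u^2/2}\,\mathrm du=\sqrt{6\pi\tau}.$$

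Sum (5) over the rounds and apply Lemma 1 with $b=0$, for which $\psi(0)=2(1+L)$:

$$\mathbb E_{\mathbb Q}\overline R_T\le\sum_k\Delta_k+T\sqrt{\frac{32}{\alpha\tau}}+K\sqrt{6\pi\tau}+T\varepsilon+\frac{2K(1+L)}\varepsilon.$$

The choice $\varepsilon=\sqrt{2(1+L)/\tau}$ gives the claim. ■

### 3.2. Non-stochastic Bandits

Algorithm 2 is Exp4-IX. When the experts are the $N=K$ constant arms, it is Exp3-IX, so one theorem covers both.

> **Algorithm 2: Exp4-IX**
>
> **Input:** $(\eta_t)$, $(\gamma_t)$. Set $\widetilde L_0(n)=0$ for all $n\in[N]$.
>
> In round $t$, form the distribution $q_t(n)\propto\exp(-\eta_t\widetilde L_{t-1}(n))$ and draw $a_t$ from $\boldsymbol p_t=\sum_nq_t(n)\boldsymbol\xi_t(n)$.
>
> Set $y_t(n)=\boldsymbol\xi_t(n)^\top\widetilde{\boldsymbol\ell}_t$ and $\widetilde L_t(n)=\widetilde L_{t-1}(n)+y_t(n)$.

**Theorem 3** *Let $N\ge2$ and $C=\log N$. With $\eta_t=\sqrt{2C/(KT)}$ and $\gamma_t=\sqrt{L/(2KT)}$, Algorithm 2 satisfies*

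$$\mathrm{CVaR}_{1-\alpha}(R_T)\le\sqrt{2KTC}+\sqrt{2KTL}+\tfrac12\sqrt{CL}+\tfrac12L.\tag{7}$$

*With $\eta_t=\sqrt{C/(Kt)}$ and $\gamma_t=\frac12\sqrt{L/(Kt)}$, it satisfies*

$$\mathrm{CVaR}_{1-\alpha}(R_T)\le2\sqrt{KTC}+2\sqrt{KTL}+\tfrac12\sqrt{CL}+\tfrac12L.$$

**Proof** In both cases $\eta_t=2\sqrt C\,w_t$ and $\gamma_t=\sqrt L\,w_t$ for a non-increasing sequence, namely $w_t=1/\sqrt{2KT}$ or $w_t=1/(2\sqrt{Kt})$. Put $\kappa=\sqrt C+\sqrt L$ and $c_t=\eta_t/2+\gamma_t=\kappa w_t$. Let $*$ be a best expert, which is deterministic.

**Step I: reduction to one random sum.** We begin with the usual exponential-weights calculation (see Bubeck and Cesa-Bianchi, 2012). Define

$$m_t=-\frac1{\eta_t}\log\sum_nq_t(n)e^{-\eta_ty_t(n)},\qquad F_t(\eta)=-\frac1\eta\log\Big(\frac1N\sum_ne^{-\eta\widetilde L_t(n)}\Big).$$

We have $m_t=F_t(\eta_t)-F_{t-1}(\eta_t)$ and $F_0=0$. By the power mean inequality, $F_t$ is non-increasing in $\eta$, so $F_t(\eta_t)\le F_t(\eta_{t+1})$. Therefore $\sum_tm_t\le F_T(\eta_T)$, and keeping only the term $n=*$ gives

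$$\sum_tm_t\le\frac C{\eta_T}+\sum_ty_t(*).\tag{8}$$

Write $p=p_{t,a_t}$. The values $y_t(n)$ lie in $[0,1/(p+\gamma_t)]$, and their mean under $q_t$ is $p\ell_{t,a_t}/(p+\gamma_t)\le1$. Their second moment is thus at most $1/(p+\gamma_t)$. From $\log x\le x-1$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get

$$m_t\ge\frac{p\ell_{t,a_t}-\eta_t/2}{p+\gamma_t}\ge\ell_{t,a_t}-\frac{c_t}{p+\gamma_t}.$$

Set $u_{t,k}=c_t+\xi_{t,k}(*)\ell_{t,k}$, a deterministic number in $[0,1+c_t]$. The last two displays give

$$R_T\le\frac C{\eta_T}+K\sum_tc_t+M,\qquad M=\sum_t\Big(\frac{u_{t,a_t}}{p_{t,a_t}+\gamma_t}-\sum_ku_{t,k}\Big).$$

**Step II: its exponential moment.** Suppose first that $\alpha<1$, and let $\lambda=2\gamma_T/(1+c_T)$. The ratio $2\gamma_t/(1+c_t)=2\sqrt L\,w_t/(1+\kappa w_t)$ is smallest at $t=T$, so $\lambda u_{t,k}\le2\gamma_t$ for all $t$ and $k$. Following Neu (2015), apply the inequality $z/(1+z/2)\le\log(1+z)$, valid for $z\ge0$, at $z=\lambda u_{t,k}/p_{t,k}$:

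$$\mathbb E\Big[\exp\Big(\frac{\lambda u_{t,a_t}}{p_{t,a_t}+\gamma_t}\Big)\,\Big|\,\mathcal F_{t-1}\Big]\le\sum_{k:p_{t,k}>0}(p_{t,k}+\lambda u_{t,k})\le\exp\Big(\lambda\sum_ku_{t,k}\Big).$$

Iterating gives $\mathbb Ee^{\lambda M}\le1$, and hence $\mathbb E_{\mathbb Q}e^{\lambda M}\le1/\alpha$. By Jensen's inequality,

$$\mathbb E_{\mathbb Q}M\le\frac L\lambda=\frac{\sqrt L}{2w_T}+\frac{\kappa\sqrt L}2.$$

If $\alpha=1$, then $\mathbb Q=\mathbb P$ and every summand of $M$ has nonpositive conditional mean. The rightmost expression, now zero, again bounds $\mathbb E_{\mathbb Q}M$.

**Step III: the total.** Steps I and II give

$$\mathbb E_{\mathbb Q}R_T\le(\sqrt C+\sqrt L)\Big(\frac1{2w_T}+K\sum_tw_t+\frac{\sqrt L}2\Big).$$

The quantity $1/(2w_T)+K\sum_tw_t$ equals $\sqrt{2KT}$ in the first case. It is at most $2\sqrt{KT}$ in the second, since $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. ■

To compete with switching sequences, Exp3-SIX uses the fixed-share update of Herbster and Warmuth (1998). The proof above used the update rule only to obtain (8), and their argument of following the weight along the comparator supplies that inequality.

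> **Algorithm 3: Exp3-SIX**
>
> **Input:** $\eta,\gamma,\beta$. Set $p_{1,k}=1/K$ for all $k$.
>
> In round $t$, draw $a_t$ from $\boldsymbol p_t$ and form the distribution $v_{t+1,k}\propto p_{t,k}\exp(-\eta\widetilde\ell_{t,k})$.
>
> Set $p_{t+1,k}=(1-\beta)v_{t+1,k}+\beta/K$.

**Theorem 4** *Let $1\le S\le T-1$ and $C=(S+1)\log(eKT/S)$. Run Algorithm 3 with $\beta=S/(T-1)$, $\eta=\sqrt{2C/(KT)}$ and $\gamma=\sqrt{L/(2KT)}$. Its regret against sequences with at most $S$ switches satisfies (7) with this value of $C$.*

**Proof** Let $(J_t)$ be a best sequence, and let $\boldsymbol\xi_t(*)$ be the point mass at $J_t$, so that $y_t(*)=\widetilde\ell_{t,J_t}$. Define $m_t$ as before, with $q_t=\boldsymbol p_t$ and $y_t(k)=\widetilde\ell_{t,k}$. Then

$$v_{t+1,J_t}=p_{t,J_t}\,e^{\eta(m_t-y_t(*))}.$$

Mark exactly $S$ of the $T-1$ transitions, including every switch of $(J_t)$. The ratio $p_{t+1,J_{t+1}}/v_{t+1,J_t}$ is at least $\beta/K$ at a marked transition and at least $1-\beta$ at any other. Multiplying over the rounds gives

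$$1\ge v_{T+1,J_T}\ge\frac1K\Big(\frac\beta K\Big)^S(1-\beta)^{T-1-S}\exp\Big(\eta\sum_t(m_t-y_t(*))\Big).$$

With $r=T-1-S$, we have $(1-\beta)^r=(1+S/r)^{-r}\ge e^{-S}$, where the product is empty and equals one if $r=0$. The factor before the exponential is therefore at least $K^{-1}(\beta/(eK))^S\ge e^{-C}$. This proves (8), and the rest of the proof of Theorem 3 applies unchanged. ■

## 4. Conclusion

We proved all five CVaR-regret theorems of Tan and Weng (2023) by bounding one expectation under a measure of density at most $1/\alpha$. Under that measure, every standardized estimation error in the stochastic setting is dominated by the same variable $W$. The UCB bound then consists of the two second moments $\psi(b)$ and $\psi(-b)$. This also explains why its leading coefficient is free of $\alpha$: the risk level enters only through $W$, while the logarithmic term is $b^2$. In the non-stochastic setting, one exponential moment yields the stated bounds, including their lower-order terms.

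## References

Jean-Yves Audibert and Sébastien Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

Peter Auer, Nicolò Cesa-Bianchi, and Paul Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

Raghav Bongole, Amirreza Zamani, Tobias J. Oechtering, and Mikael Skoglund. Worst-case Bayesian CVaR regret bounds for episodic Markov decision processes. arXiv:2610.28157, 2026.

Sébastien Bubeck and Nicolò Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5(1):1–122, 2012.

Hans Föllmer and Alexander Schied. *Stochastic Finance: An Introduction in Discrete Time*. De Gruyter, fourth edition, 2016.

Aurélien Garivier, Hédi Hadiji, Pierre Ménard, and Gilles Stoltz. KL-UCB-Switch: Optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. *Journal of Machine Learning Research*, 23, 2022.

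Mark Herbster and Manfred K. Warmuth. Tracking the best expert. *Machine Learning*, 32:151–178, 1998.

Tomáš Kocák, Gergely Neu, Michal Valko, and Rémi Munos. Efficient learning by implicit exploration in bandit problems with side observations. In *NeurIPS*, 2014.

Tor Lattimore and Csaba Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Harin Lee and Min-hwan Oh. Unified framework of distributional regret in multi-armed bandits and reinforcement learning. arXiv:2605.05102, 2026.

Gergely Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *NeurIPS*, 2015.

Max Simchowitz and Kevin Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. In *NeurIPS*, 2019.

Chenmien Tan and Paul Weng. CVaR-regret bounds for multi-armed bandits. In *Proceedings of the 14th Asian Conference on Machine Learning*, PMLR 189:974–989, 2023.

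Jean Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
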